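# Static Quantized Consensus Controllers For Strongly Convex Distributed Optimization: Exact Convergence And A Square-Root Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

In the double-loop control model of distributed optimization, the consensus controller is a static map perturbed by noise. This work asks how fast such a system can converge if the controller exchanges finitely many bits and all gains are constant. For smooth, strongly convex losses, we construct a controller in which each agent broadcasts one ternary symbol per round. It uses a shared i.i.d. seed, but no memory and no round counter. For any prescribed nondecreasing $k$ with $\sum_t (k(t)/t)^2<\infty$, such as $k(t)=\sqrt t/\ln t$, it can be tuned so that the error is almost surely $O(e^{-k(t)})$.

The square root cannot be improved when the local loop solves its subproblem exactly. In that case every sum-preserving static finite-bit controller has error at least $e^{-C\sqrt{t\ln t}}$ on some problem, and for two scalar agents and sector-bounded controllers the summability condition is necessary. Averaging is easier: two scalar agents can average with error $e^{-ct/\ln^3t}$ using a controller of the same class.

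## 1. Introduction

Many distributed algorithms can be read as two feedback loops, one that processes local gradients and one that enforces consensus. Zhang et al. (2022) develop this view for stochastic algorithms. Their controllers are time-invariant, the loops may be sampled at different rates, and quantization enters as noise in the consensus controller. Stochastic rounding contributes an additive noise term, so their bound has an error floor when the gains are constant. We study whether this floor is inherent in static quantization.

### 1.1. Design Considerations and Challenges

We would like a consensus loop with four properties.

**Finite Messages.** Each round uses a bounded number of bits, whatever the size of the states.

**Static Feedback.** Messages and control signals depend only on the current states and on fresh randomness. There are no copies of neighbors' states to maintain when links change, and no schedule to restart when losses change.

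**Constant Gains.** Neither loop is slowed down over time.

**Exact Solutions.** The iterates converge to the minimizer.

Every design known to us gives up one of these (Table 1 and Appendix A). The obstacle is that a finite alphabet resolves a limited range of scales, while a converging disagreement passes through infinitely many.

| Design | Example | Property given up |
|---|---|---|
| Fixed quantizer | Nedić et al. (2009) | Exact solutions |
| Vanishing gains | Reisizadeh et al. (2019) | Constant gains |
| Logarithmic quantizer | Elia & Mitter (2001) | Finite messages |
| Zooming, difference coding | Li et al. (2011); Michelusi et al. (2022) | Static feedback |

Table 1: Existing ways to quantize a feedback loop.

This leads to our question: *can the four properties hold together, and if so, at what rate?*

### 1.2. Contributions of this work

We answer the question for a primal–dual system with smooth, strongly convex losses and a shared random seed.

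**1) Exact Convergence.** One ternary symbol per agent and round suffices, in any dimension, on random undirected graphs that are connected in the mean, and with any number of local steps. Every rate $e^{-k(t)}$ with $k$ nondecreasing and $\sum_t(k(t)/t)^2<\infty$ is attainable (Theorem 1). To our knowledge, this is the first design with all four properties.

**2) A Matching Barrier.** Suppose the local loop is solved exactly. Then no sum-preserving static finite-bit controller beats $e^{-C\sqrt{t\ln t}}$ on all problems. For two scalar agents and sector-bounded controllers, the summability condition characterizes the attainable rates (Theorem 2 and Corollary 1).

**3) Estimation and Averaging.** Our quantizer gives an unbiased estimate of a vector from side information at an unknown distance $r$, with variance of order $r^2$ up to logarithms. The bound of Mayekar et al. (2021) is of order $r$ (Proposition 1). We also show that two scalar agents can average at a nearly linear rate (Theorem 3), so the barrier is specific to optimization.

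## 2. Preliminaries

A network of $N\ge2$ agents minimizes $\sum_i f_i(x)$ over $x\in\mathbb R^d$. Bold letters stack the agents' vectors, $x[c]$ is the $c$-th coordinate of $x$, and $R$ is the averaging matrix. We use two assumptions.

**A 1 (Mean connectivity)** *The edge weights are i.i.d. across rounds and satisfy $w_{ij}=w_{ji}\ge0$ and $\sum_jw_{ij}\le1$. The Laplacian $W$ of the mean weights $\bar w_{ij}$ has second smallest eigenvalue $\lambda>0$.*

**A 2 (Smoothness and strong convexity)** *Each $f_i$ is $\mu$-strongly convex with $L$-Lipschitz gradient, where $0<\mu<L$. We write $\kappa:=L/\mu$.*

A1 includes fixed connected graphs and random link failures. It implies $\lambda\le2$.

Let $x^\star$ be the minimizer, $v_i^\star:=\nabla f_i(x^\star)$, and $f_i^*$ the convex conjugate of $f_i$. The point $\hat x_i(v_i):=\nabla f_i^*(v_i)$ solves $\nabla f_i(x)=v_i$. We measure accuracy after $t$ rounds by
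$$\mathrm{err}(t):=\|\mathbf x^t-\mathbb 1_N\otimes x^\star\|.$$

## 3. System Description

### 3.1. The Two Loops

Agent $i$ has states $x_i$ and $v_i$, with $\sum_iv_i^0=0$. In round $t$, the global controller acts on $\mathbf v$. The new value is then held while the local loop takes $Q$ gradient steps:
$$\mathbf v^{t+1}=\mathbf v^t-\eta\,\mathbf u^t,\qquad \mathbf u^t=\tilde G_g(\mathbf x^t;\omega^t),\qquad x_i^{t+1}=\mathcal T_i^{\,Q}(x_i^t),\tag{1}$$
where $\mathcal T_i(x):=x-\frac1L(\nabla f_i(x)-v_i^{t+1})$ and $\eta>0$ is constant. The seeds $\omega^t$ are i.i.d. and include the edge weights.

The choices $Q=1$ and $Q>1$ correspond to Cases I and II of Zhang et al. (2022). We also allow $Q=\infty$, which means $\mathbf x^t=\hat{\mathbf x}(\mathbf v^t)$ for all $t\ge0$. Set $\gamma:=1-(1-1/\kappa)^Q$.

With $\tilde G_g(\mathbf x)=W\mathbf x$, system (1) is inexact dual ascent. It keeps the integral action of the controller that Zhang et al. extract from ZONE, FedPD and FedDyn.

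### 3.2. Static Quantized Controllers

We describe the global controller through three properties. All maps are jointly measurable, and the probability space of the seed is complete.

**PQ 1 (Static and Finite-Bit)** *In each round the agents run a protocol, possibly interactive, with a bounded total number of bits. Each message of agent $i$, and its output $u_i$, is a fixed function of $x_i$, the current seed, and the messages it has received in this round.*

**PQ 2 (Conservation)** *$\sum_iu_i=0$ for all $\mathbf x$ and $\omega$.*

**PQ 3 (Sector Bound)** *There is a constant $S$ with $\|\mathbf u\|\le S\|(I-R)\mathbf x\|$ for all $\mathbf x$ and $\omega$.*

PQ2 preserves $\sum_iv_i=0$, which is what makes a consensus equilibrium optimal. PQ2 and PQ3 are pathwise versions of the zero-sum condition and the upper bound in property PD1 of Zhang et al. The first two properties already constrain the controller strongly.

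**Lemma 1** *Under PQ1 and PQ2, there are $M<\infty$ and measurable maps $\Gamma_1,\dots,\Gamma_M$ such that $\tilde G_g(\mathbf x;\omega)\in\{\Gamma_1(\omega),\dots,\Gamma_M(\omega)\}$ for all $\mathbf x$ and $\omega$.*

Thus the seed offers a finite *menu* of control signals, and the states only select from it.

### 3.3. A Three-Symbol Controller

Call $p:(0,\infty)\to(0,\infty)$ a *scale profile* if
$$\int_0^\infty p(\theta)\frac{d\theta}\theta=1,\qquad |\ln p(\theta)-\ln p(\theta')|\le\tfrac12|\ln\theta-\ln\theta'|.\tag{2}$$
These conditions imply $p\le1/4$. One example is
$$p_0(\theta):=\frac1{\ell\ln^2\ell},\qquad \ell=e^2+|\ln\theta|.$$

The shared seed consists of a uniform coordinate $J\in\{1,\dots,d\}$, a scale $\theta$ with law $p(\theta)\,d\theta/\theta$, and a uniform dither $U\in[0,1)$. These are independent of each other and of the weights. With $\{\cdot\}$ denoting the fractional part, define
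$$m(a):=\begin{cases}-1,&\{a/\theta+U\}\in[0,\frac18),\\ +1,&\{a/\theta+U\}\in[\frac14,\frac38),\\ 0,&\text{otherwise,}\end{cases}\qquad \Phi(a,a'):=\begin{cases}\frac\theta8\,m(a),&m(a)m(a')=-1,\\0,&\text{otherwise.}\end{cases}$$
Agent $i$ broadcasts the symbol $m(x_i[J])$. Its output vanishes outside coordinate $J$, and
$$u_i[J]:=\sum_jw_{ij}\,\Phi(x_i[J],x_j[J]).\tag{3}$$

The gap between the two nonzero symbols silences all scales much larger than the disagreement. Much smaller scales may push in the wrong direction, but only by a small amount.

**Lemma 2** *For real $a\ne a'$ and $D:=a-a'$, the quantity $\Phi=\Phi(a,a')$ satisfies*
$$|\Phi|\le|D|,\qquad \mathbb E[\Phi^2]\le4D\,\mathbb E[\Phi],\qquad D\,\mathbb E[\Phi]\ge\tfrac1{100}\,p(|D|)\,D^2.$$
*Moreover, controller (3) satisfies PQ1–PQ3 with $S=2$.*

## 4. Convergence Analysis

We use the energy function
$$\mathcal E:=\mathcal D(\mathbf v)+\mu\|\mathbf x-\hat{\mathbf x}(\mathbf v)\|^2,\qquad \mathcal D(\mathbf v):=\sum_i\big(f_i^*(v_i)-f_i^*(v_i^\star)\big).$$
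It decreases at a rate set by the profile near the current scale. Proofs for Sections 3 and 4 are in Appendix B.

**Lemma 3** *Assume A1 and A2, and run (1) with controller (3) and $\eta=\mu\gamma/32$. Then $\mathrm{err}(t)^2\le3\mathcal E^t/\mu$ and $\mathbb E_t[\mathcal E^{t+1}]\le(1-\delta(\mathcal E^t))\,\mathcal E^t$. Here $\mathbb E_t$ conditions on the past, $\delta(0):=0$, and*
$$\delta(\mathcal E):=\frac{\gamma\lambda}{12800\,d\kappa}\,\min\Big\{p(\theta):\frac{\lambda\mathcal E}{NdL}\le\theta^2\le\frac{6\mathcal E}\mu\Big\}.$$

**Theorem 1** *In the setting of Lemma 3, let $Q\in\{1,2,\dots,\infty\}$ and take any initial state with $\sum_iv_i^0=0$.*

**(A)** *Let $k\ge0$ be nondecreasing with $\sum_{t\ge1}(k(t)/t)^2<\infty$. There is a scale profile, depending only on $k$, such that almost surely $\mathrm{err}(t)\le e^{-k(t)}$ for all large $t$.*

**(B)** *Let $p=p_0$ and $\epsilon,\zeta\in(0,1)$. For an absolute constant $C$, we have $\mathbb P(\mathrm{err}(t)>\epsilon)\le\zeta$ whenever*
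$$t\ge C\,\frac{d\kappa}{\gamma\lambda}\,\Lambda^2\ln^2\Lambda,\qquad \Lambda:=e^2+\ln\frac{Nd\kappa\,(1+\mathcal E^0/\mu)}{\lambda\epsilon\zeta}.$$

The controller needs no bound on the initial error and no target accuracy. It spends about $\ln^2(1/\epsilon)$ rounds where an unquantized controller spends about $\ln(1/\epsilon)$. With an exact local loop, this loss is unavoidable.

**Theorem 2** *Fix $0<\mu<L$, $N\ge2$, $d\ge1$, a gain $\eta>0$, and a controller satisfying PQ1 and PQ2. Run (1) with $Q=\infty$ and $\mathbf v^0=0$. There are losses satisfying A2 for which the following hold almost surely.*

**(A)** *For some constant $C$, $\mathrm{err}(t)\ge e^{-C\sqrt{t\ln t}}$ for all large $t$.*

**(B)** *If $N=2$, $d=1$ and PQ3 holds, then*
$$\sum_{t\ge1}\Big(\frac{\ln^+(1/\mathrm{err}(t))}t\Big)^2<\infty.$$

Theorems 1(A) and 2(B) together give an exact test.

**Corollary 1** *Let $N=2$, $d=1$, $Q=\infty$, and let $k\ge0$ be nondecreasing. There exist a constant gain and a controller satisfying PQ1–PQ3 that achieve $\mathrm{err}(t)=O(e^{-k(t)})$ almost surely, for all losses satisfying A2, if and only if $\sum_{t\ge1}(k(t)/t)^2<\infty$.*

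We add two comments.

1) In the setting of Corollary 1, an exponent growing like $\sqrt t/(\ln t)^a$ is attainable exactly when $a>1/2$. In particular, $e^{-c\sqrt t}$ is unattainable for every $c>0$, however large the alphabet.

2) The hard losses reveal the solution one scale at a time. To pass a scale, the system must wait for menus that can move it by about that amount. Since the menus are i.i.d. and finite, most of the first $K$ scales require a wait of roughly $K$ rounds.

## 5. Applications

### 5.1. Quantization as Controller Noise

Zhang et al. (2022) model a stochastic consensus controller as an unbiased one with variance at most $B_g\|W\mathbf x\|^2+\sigma_g^2$. No controller satisfying PQ1 and PQ2 fits this model with $\sigma_g=0$. Otherwise, for $Q=\infty$ and small $\eta$, inequalities (5) and (6) below would give linear convergence, contradicting Theorem 2(A).

Reweighting our quantizer comes within logarithmic factors of purely multiplicative noise on each link.

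**Proposition 1** *Let $p$ be a scale profile and $n\ge1$. With shared randomness, vectors in $\mathbb R^d$ can be encoded into $n$ ternary symbols so that the codes of any $x\neq y$ determine an unbiased estimate $\hat\Delta$ of $x-y$ with*
$$\mathbb E\|\hat\Delta-(x-y)\|^2\le C\,\frac dn\,\frac{r^2}{p(r)},\qquad r:=\|x-y\|,$$
*where $C$ is an absolute constant. If $x=y$, then $\hat\Delta=0$.*

A receiver holding $y$ can compute the code of $y$ itself, so $y+\hat\Delta$ estimates $x$ without knowledge of $r$. For this problem, Mayekar et al. (2021) obtain error $O(r\,d\ln^*d/b)$ on the unit ball with $b\le d$ bits. With $p=p_0$, our bound is $O(r^2\ell\ln^2\ell\cdot d/n)$, where $\ell=e^2+|\ln r|$, on all of $\mathbb R^d$.

### 5.2. Averaging: A Case Study

Finite menus alone do not cause the barrier. In averaging, every digit of the answer is already determined by the current states, so fine scales can be corrected before coarse ones.

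**Theorem 3** *Let $N=2$, $d=1$, $Q=\infty$, $\eta=1$ and $f_i(x)=\frac12(x-a_i)^2$. There are $c>0$ and a controller satisfying PQ1–PQ3, with nine bits per agent and round, such that for all $a_1,a_2\in\mathbb R$, almost surely $\mathrm{err}(t)\le e^{-ct/\ln^3t}$ for all large $t$.*

Proposition 1 and Theorem 3 are proved in Appendix C.

## 6. Conclusion

A shared random scale lets a static three-symbol controller solve smooth, strongly convex problems exactly with constant gains. When the local loop of (1) is exact, the best worst-case error of sum-preserving static finite-bit controllers is $\exp(-t^{1/2+o(1)})$.

We have not proved the lower bounds for finite $Q$, nor closed the logarithmic gap outside the setting of Corollary 1. The lower bounds also do not apply to local controllers that emulate a dynamic encoder. Nonconvex losses remain open.

## A. Related Works

The limitations of deterministic static quantizers go back to Delchamps (1990). The standard remedies are infinitely many levels (Elia & Mitter, 2001) and zooming (Brockett & Liberzon, 2000). Dynamic encoders give linear rates for consensus (Li et al., 2011) and optimization (Michelusi et al., 2022), and so are faster than our controller when memory and a common schedule are available. Recent static low-bit methods with a fixed stepsize converge to a neighborhood of the solution (Doostmohammadian & Pequito, 2026).

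The closest algorithm is Moniqua (Lu & De Sa, 2020). It is memoryless and transmits states modulo a period, which must be set from an a priori bound on the disagreement. Periodic quantizers also appear in Boufounos (2012), Davies et al. (2021) and Mayekar et al. (2021). We take periodicity from these works and add a silent zone and a period drawn at random from all scales. A logarithmic communication cost for an unknown scale appears in distributed estimation in Cai & Wei (2022).

Several proof devices are borrowed:

- Lemma 1 uses the rectangle property of protocols (Kushilevitz & Nisan, 1997).
- The dual objective is a standard energy for changing graphs (Wu & Lu, 2019).
- The nested hard instances follow the resisting-oracle idea of Nemirovski & Yudin (1983).
- Lemma 4 is due to Goemans (see Radzik, 1998).
- The reweighting in Proposition 1 is in the spirit of Rhee & Glynn (2015).
- The controller of Theorem 3 resembles carry-free arithmetic (Avizienis, 1961).

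## B. Proofs for Sections 3 and 4

### B.1. Proof of Lemma 1

Fix $\omega$ and one of the finitely many transcripts. The input $\mathbf x$ produces this transcript exactly when, for each $i$, agent $i$ would send its part of it given $x_i$ and the earlier messages. Such inputs therefore form a product set.

On this set, $u_i$ depends only on $x_i$. Changing $x_i$ alone leaves $\sum_{j\ne i}u_j$ unchanged, so PQ2 makes $u_i$ constant. Let $\Gamma_m(\omega)$ be the output for transcript $m$, or zero if no input produces it. Measurability follows from the measurable projection theorem. ∎

### B.2. Proof of Lemma 2

By antisymmetry, assume $D>0$. The two active arcs are at distance $1/8$ on the circle. Hence $\Phi\ne0$ implies $D\ge\theta/8=|\Phi|$.

Put $z=D/\theta$ and $T(z)=(\frac18-|z-\frac14|)_+$. Given $\theta$, we have $\Phi>0$ with probability $\sum_{n\text{ even}}T(z-n/2)$ and $\Phi<0$ with probability $\sum_{n\text{ odd}}T(z-n/2)$, where $n\ge0$. With $g(z):=p(D/z)z^{-2}$, a change of variables gives
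$$\mathbb E[\Phi]=\frac D8\sum_{n\ge0}(-1)^nb_n,\qquad \mathbb E|\Phi|=\frac D8\sum_{n\ge0}b_n,\qquad b_n:=\int_{1/8}^{3/8}T(z)\,g(z+\tfrac n2)\,dz.\tag{4}$$

By (2), $z^{3/2}g(z)$ is nonincreasing. So $b_n$ is nonincreasing and $b_n\le(1+4n/3)^{-3/2}b_0$. Consequently,
$$\sum_n(-1)^nb_n\ge b_0-b_1\ge0.7\,b_0,\qquad \sum_nb_n\le b_0\Big(1+\int_0^\infty(1+4s/3)^{-3/2}ds\Big)=2.5\,b_0.$$
It follows that $\mathbb E[\Phi^2]\le D\,\mathbb E|\Phi|\le4D\,\mathbb E[\Phi]$.

For $z\le1$ we have $g(z)\ge p(D)z^{-3/2}$. The function $T$ has area $1/64$ and center $1/4$, so Jensen's inequality gives $b_0\ge p(D)/8$. Thus $\mathbb E[\Phi]\ge0.7Dp(D)/64\ge Dp(D)/100$.

PQ1 holds by construction, and PQ2 follows from antisymmetry. Finally, $\sum_jw_{ij}\le1$ gives
$$\|\mathbf u\|^2\le2\sum_{i<j}w_{ij}\Phi(x_i[J],x_j[J])^2\le2\sum_{i<j}w_{ij}\|x_i-x_j\|^2\le4\|(I-R)\mathbf x\|^2.\qquad∎$$

### B.3. Proof of Lemma 3

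Write $\hat{\mathbf x}=\hat{\mathbf x}(\mathbf v)$ and $\mathbf e=\mathbf x-\hat{\mathbf x}$. The function $\sum_if_i^*(v_i)$ is $1/L$-strongly convex and $1/\mu$-smooth. Since $\mathbf v-\mathbf v^\star$ has zero sum, $\mathcal D$ is its Bregman divergence from $\mathbf v^\star$. Therefore
$$\frac\mu2\|\hat{\mathbf x}-\mathbb 1_N\otimes x^\star\|^2\le\mathcal D\le\langle\hat{\mathbf x},\mathbf v-\mathbf v^\star\rangle-\frac{\|\mathbf v-\mathbf v^\star\|^2}{2L}\le\frac L2\|(I-R)\hat{\mathbf x}\|^2.\tag{5}$$
In particular, $\mathrm{err}^2\le(\sqrt{2\mathcal D/\mu}+\|\mathbf e\|)^2\le3\mathcal E/\mu$.

*One round.* Smoothness and Young's inequality give
$$\mathcal D^+\le\mathcal D-\eta\langle\mathbf x,\mathbf u\rangle+\frac{\mu\gamma}2\|\mathbf e\|^2+\Big(\frac1{2\mu\gamma}+\frac1{2\mu}\Big)\eta^2\|\mathbf u\|^2.$$
The local loop contracts toward $\hat{\mathbf x}(\mathbf v^+)$ by the factor $1-\gamma$. So $\|\mathbf e^+\|\le(1-\gamma)\|\mathbf e\|+\eta\|\mathbf u\|/\mu$, and by convexity
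$$\|\mathbf e^+\|^2\le(1-\gamma)\|\mathbf e\|^2+\frac{\eta^2}{\gamma\mu^2}\|\mathbf u\|^2.$$
Combining the two bounds,
$$\mathcal E^+\le\mathcal E-\eta\langle\mathbf x,\mathbf u\rangle-\frac{\mu\gamma}2\|\mathbf e\|^2+\frac{2\eta^2}{\mu\gamma}\|\mathbf u\|^2.\tag{6}$$

Let $\Psi:=\mathbb E_t\langle\mathbf x,\mathbf u\rangle$ and $D_{ijc}:=x_i[c]-x_j[c]$. Then
$$\Psi=\frac1d\sum_c\sum_{i<j}\bar w_{ij}D_{ijc}\,\mathbb E[\Phi(x_i[c],x_j[c])].$$
Lemma 2 and the last display of B.2 give $\mathbb E_t\|\mathbf u\|^2\le8\Psi$. With $\eta=\mu\gamma/32$, we obtain
$$\mathbb E_t[\mathcal E^+]\le\mathcal E-\frac\eta2\Psi-\frac{\mu\gamma}2\|\mathbf e\|^2.\tag{7}$$

*Bounding $\Psi$.* Assume $\mathcal E>0$, since otherwise (7) suffices. Let $\underline p$ be the minimum in the definition of $\delta$, and let $\theta_0^2:=\lambda\mathcal E/(NdL)$. Every difference satisfies $D_{ijc}^2\le2\,\mathrm{err}^2\le6\mathcal E/\mu$. Hence, whether or not $|D_{ijc}|\ge\theta_0$,
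$$D_{ijc}\,\mathbb E[\Phi(x_i[c],x_j[c])]\ge\frac{\underline p}{100}\,(D_{ijc}^2-\theta_0^2).$$
We also have $\sum_{i<j}\bar w_{ij}\le N/2$ and, by (5),
$$\|(I-R)\mathbf x\|^2\ge\tfrac12\|(I-R)\hat{\mathbf x}\|^2-\|\mathbf e\|^2\ge\mathcal E/L-2\|\mathbf e\|^2.$$
It follows that
$$\Psi\ge\frac{\underline p\,\lambda}{100\,d}\Big(\frac{\mathcal E}{2L}-2\|\mathbf e\|^2\Big).$$
Substitute this into (7). Since $\underline p\le1/4$ and $\lambda\le2$, the coefficient of $\|\mathbf e\|^2$ stays negative, and the claim follows. ∎

### B.4. Proof of Theorem 1

Fix $0<\varepsilon\le\bar{\mathcal E}$, and let $\sigma$ be the first time that $\mathcal E^t>\bar{\mathcal E}$. The energy is a nonnegative supermartingale, so $\mathbb P(\sigma<\infty)\le\mathcal E^0/\bar{\mathcal E}$.

Put $Y^t:=\mathcal E^t\,\mathbb 1\{\sigma>t\}$ and $\underline\delta:=\min_{[\varepsilon,\bar{\mathcal E}]}\delta$. Lemma 3 gives $\mathbb E_t[Y^{t+1}]\le Y^t-\underline\delta(Y^t-\varepsilon)$, and hence
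$$\mathbb E[Y^t]\le\varepsilon+e^{-\underline\delta t}\mathcal E^0.\tag{8}$$

**Part (A).** Replace $k(t)$ by $\max\{k(t),t^{1/4}\}$, which preserves the hypothesis. For $n\ge0$, let $T_n:=\min\{t\ge1:k(t)\ge2^n\}$. Then
$$\sum_n\frac{4^n}{T_n}\le\sum_n4^n\sum_{t\ge T_n}t^{-2}\le\frac43\sum_t\frac{k(t)^2}{t^2}<\infty.$$
Choose $A_n\ge2$ with $A_n\to\infty$ and $\sum_nA_n^24^n/T_n<\infty$. Define
$$p(\theta):=c\sum_n\frac{A_n2^n}{T_n}\exp\Big(-\frac{|\ln\theta|}{A_n2^n}\Big).$$
For a suitable normalizing constant $c$, this satisfies (2).

Fix $\bar{\mathcal E}$. For large $t$, take $\varepsilon=e^{-4k(t)}$ and let $n$ satisfy $2^n\le k(t)<2^{n+1}$. Every scale entering $\underline\delta$ obeys $|\ln\theta|\le2k(t)+O(1)\le A_n2^n$. Since $t\ge T_n$, we get $\underline\delta t\ge c'A_n2^n\ge4k(t)$, where $c'>0$ does not depend on $t$.

By (8) and Markov's inequality, $\mathbb P(Y^t>e^{-3k(t)})=O(e^{-k(t)})$, which is summable. So almost surely on $\{\sigma=\infty\}$, we have $\mathrm{err}(t)^2\le3e^{-3k(t)}/\mu\le e^{-2k(t)}$ for large $t$. Let $\bar{\mathcal E}\to\infty$ along the integers.

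**Part (B).** Take $\bar{\mathcal E}=3(\mathcal E^0+\mu)/\zeta$ and $\varepsilon=\mu\epsilon^2\zeta/9$. Every scale entering $\underline\delta$ has $|\ln\theta|=O(\Lambda)$, so $1/\underline\delta=O\big(\frac{d\kappa}{\gamma\lambda}\Lambda\ln^2\Lambda\big)$. For the stated $t$, (8) gives $\mathbb E[Y^t]\le2\varepsilon$. Therefore
$$\mathbb P(\mathrm{err}(t)>\epsilon)\le\mathbb P(\sigma<\infty)+\mathbb P(Y^t>\mu\epsilon^2/3)\le\zeta/3+2\zeta/3.\qquad∎$$

### B.5. Proof of Theorem 2

Large steps can cancel and produce a small displacement. The following lemma limits the number of scales that can arise in this way.

**Lemma 4 (Goemans; see Radzik, 1998)** *Let $a\in\mathbb R^m$ and $s_1,\dots,s_q\in\{-1,0,1\}^m$ satisfy $0<\langle s_{i+1},a\rangle\le\frac12\langle s_i,a\rangle$ for all $i<q$. Then $q=O(m\ln(m+1))$.*

*Proof.* Assume $q\ge2$ and, after flipping signs, $a\ge0$. The polyhedron
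$$\{z\ge0:\ \langle s_i-2s_{i+1},z\rangle\ge0\ \text{ for } i<q,\ \ \langle s_q,z\rangle=1\}$$
contains a multiple of $a$, so it has a vertex $z$. By Cramer's rule, the coordinates of $z$ are at most $3^mm!$. Hence $2^{q-1}\le\langle s_1,z\rangle\le m3^mm!$. ∎

**Step 1: random losses.** Let $\nu:=1/((N-1)L)$, and let $\bar h$ be the midpoint of $H:=[\nu+1/L,\ \nu+1/\mu]$. Choose $0<\rho\le1/8$ so that $\bar h(1-\rho)$ and $\bar h(1-\rho)/(1-2\rho)$ lie in $H$.

Draw independent uniform signs $\xi_1,\xi_2,\dots$, independent of the seeds. For $j\ge0$, set
$$c_j:=\sum_{i=1}^j\xi_i\rho^i,\qquad I_j:=[c_j-\rho^j,\ c_j+\rho^j],\qquad y^\star:=\lim_jc_j.$$
The intervals are nested. Define $h(y)=\bar hy$ for $|y|\ge1$, $h(c_j\pm\rho^j)=\pm\bar h\rho^j$ and $h(y^\star)=0$, and interpolate linearly between consecutive endpoints. All difference quotients of $h$ lie in $H$. Outside $I_j$, the function $h$ depends only on $\xi_1,\dots,\xi_j$.

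Define $\varphi$ by $(\varphi')^{-1}(y)=h(y)-\nu y$, and take
$$f_1(x)=\varphi(x[1])+\frac L2\sum_{c\ge2}x[c]^2,\qquad f_i(x)=\frac L2\|x\|^2\quad(i\ge2).$$
These losses satisfy A2, and $v_1^\star[1]=y^\star$. With $y^t:=v_1^t[1]$, we have $\mathrm{err}(t)\ge|y^t-y^\star|/L$. By Lemma 1, each step $y^{t+1}-y^t$ belongs to a menu $\{\phi_1(\omega^t),\dots,\phi_M(\omega^t)\}$ that does not depend on the losses.

**Step 2: crossing one scale.** Let $\tau_j$ be the first time that $y^t\in I_j$. Let $\mathcal F_j$ be generated by $\xi_1,\dots,\xi_j$, by $\tau_j$, and by the seeds before $\tau_j$.

Before time $\tau_j$, the function $h$ is evaluated only outside $I_j$. Hence, given $\mathcal F_j$ and $\tau_j<\infty$, the sign $\xi_{j+1}$ and the seeds $\omega^{\tau_j},\omega^{\tau_j+1},\dots$ retain their original law.

With conditional probability at least $1/2$, we have $\xi_{j+1}(y^{\tau_j}-c_j)\le0$. In that case $|y^{\tau_j}-c_{j+1}|\ge\rho^{j+1}$, while $I_{j+2}$ lies within $2\rho^{j+2}$ of $c_{j+1}$. Reaching $I_{j+2}$ then requires a displacement whose magnitude lies in
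$$P_j:=[\rho^{j+1}/2,\ 2\rho^j].$$
For each part of the theorem, we now give an event, determined by the next $n$ seeds, that is necessary for such a crossing within $n$ rounds. If $q_j(n)$ is its probability, then
$$\mathbb P(\tau_{j+2}>\tau_j+n\mid\mathcal F_j)\ge\tfrac12-q_j(n)\qquad\text{on }\{\tau_j<\infty\}.\tag{9}$$

*For (A).* The event is that some subset sum of the $nM$ menu entries has magnitude in $P_j$. We have $\max P_{j+2}\le\frac12\min P_j$. So by Lemma 4, any $n$ menus produce this event for at most $C_0n\ln(n+1)$ even indices $j$, where $C_0$ depends only on $M$. Hence
$$\sum_{j\text{ even}}q_j(n)\le C_0\,n\ln(n+1).\tag{10}$$

*For (B).* Here $x_1^t-x_2^t=h(y^t)$, so PQ3 gives $|y^{t+1}-y^t|\le S'|y^t-y^\star|$ for a constant $S'$. Until $y^t$ first reaches distance $\rho^{j+1}/2$ from $y^{\tau_j}$, every step starts within $3\rho^j$ of $y^\star$. Each such step has size at most $3S'\rho^j$. The crossing therefore requires that
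$$Z_j(\omega):=\frac2{\rho^{j+1}}\sum_{m=1}^M|\phi_m(\omega)|\,\mathbb 1\{|\phi_m(\omega)|\le3S'\rho^j\}$$
sum to at least $1$ over the next $n$ seeds. Put $\pi_j:=\mathbb E[Z_j]$. Markov's inequality and a geometric series give
$$q_j(n)\le n\pi_j,\qquad \sum_j\pi_j\le\frac{6MS'}{\rho(1-\rho)}<\infty.\tag{11}$$

**Step 3: crossing many scales.** For $s\ge2$, let $\mathcal B_s$ be the set of the $2^{s-1}$ even integers in $[2^s,2^{s+1})$. Choose
$$n_s:=\lfloor c\,2^s/s\rfloor\ \text{ for (A)},\qquad n_s:=\lfloor2^{s-4}/\Pi_s\rfloor\ \text{ for (B)},$$
where $c>0$ is small and $\Pi_s:=s^{-2}+\sum_{j\in\mathcal B_s}\pi_j$. By (10) or (11), at least $2^{s-2}$ indices $j\in\mathcal B_s$ have $q_j(n_s)\le1/4$.

For each such $j$, consider the event that $\tau_j=\infty$ or $\tau_{j+2}>\tau_j+n_s$. It belongs to $\mathcal F_{j+2}$, and by (9) it has probability at least $1/4$ given $\mathcal F_j$. By the Azuma–Hoeffding inequality, at least $2^{s-5}$ of these events occur, except with probability at most $\exp(-2^{s-7})$. By Borel–Cantelli, almost surely
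$$\tau_{2^{s+1}}\ge2^{s-5}(n_s+1)\qquad\text{for all large }s.\tag{12}$$

**Step 4: conclusion.** Let $K_t:=\max\{j:\tau_j\le t\}$. The interval $I_j$ contains every point within $\rho^j/2$ of $y^\star$. So $|y^t-y^\star|\ge\rho^{K_t+1}/2$, and $\ln^+(1/\mathrm{err}(t))=O(1+K_t)$.

For (A), (12) gives $\tau_{2^{s+1}}\ge c'4^s/s$ for large $s$, and hence $K_t=O(\sqrt{t\ln t})$.

For (B), (12) gives $4^s/\tau_{2^{s+1}}\le2^9\Pi_s$ for large $s$, and $\sum_s\Pi_s<\infty$. Therefore
$$\sum_{t\ge1}\frac{K_t^2}{t^2}\le\sum_{s\ge0}4^{s+1}\sum_{t\ge\max\{1,\tau_{2^s}\}}t^{-2}\le\sum_{s\ge0}\frac{2\cdot4^{s+1}}{\max\{1,\tau_{2^s}\}}<\infty.$$

Both conclusions hold almost surely in the signs and seeds jointly. By Fubini's theorem, some fixed sign sequence satisfies them almost surely in the seeds. ∎

## C. Proofs for Section 5

### C.1. Proof of Proposition 1

Dividing $\Phi$ by $p(\theta)$ replaces $g$ by $z^{-2}$ in (4). Hence $\mathbb E[\Phi/p(\theta)]=c_0D$ for an absolute constant $c_0>0$. Since $\Phi=0$ for $\theta>8|D|$, condition (2) gives
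$$\mathbb E\Big[\frac{\Phi^2}{p(\theta)^2}\Big]\le\int_0^{8|D|}\frac{\theta\,d\theta}{64\,p(\theta)}\le\frac{2D^2}{3\,p(8|D|)}\le\frac{2D^2}{p(|D|)}.$$

Add an independent direction $\psi\sim\mathcal N(0,I_d)$ to the seed. Encode $x$ by $m(\langle\psi,x\rangle)$, and set
$$\hat\Delta:=\frac{\Phi(\langle\psi,x\rangle,\langle\psi,y\rangle)}{c_0\,p(\theta)}\,\psi.$$
Then $\mathbb E[\hat\Delta]=\mathbb E[\psi\psi^T](x-y)=x-y$.

Write $\langle\psi,x-y\rangle=rZ$, where $Z$ is standard normal. By (2),
$$\mathbb E\|\hat\Delta\|^2\le\frac{2r^2}{c_0^2\,p(r)}\,\mathbb E\big[\|\psi\|^2(|Z|^{3/2}+|Z|^{5/2})\big]\le C\,\frac{d\,r^2}{p(r)}.$$
Averaging $n$ independent copies proves the claim. ∎

### C.2. Proof of Theorem 3

Here $\mathbf x^+=\mathbf x-\mathbf u$. Put $\Delta:=x_1-x_2$, so that $\mathrm{err}=|\Delta|/\sqrt2$, and let $B:=64$.

**The controller.** The seed is a level $j\in\mathbb Z$, drawn with probability proportional to $1/((|j|+2)\ln^2(|j|+2))$. Agent $i$ sends the nine-bit message $m_i=\lfloor8B^jx_i\rfloor\bmod8B$.

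Let $y\in(-B/2,B/2]$ be congruent to $(m_1-m_2)/8$ modulo $B$. Set $n=0$ if $|y|<3/4$, and otherwise let $n$ be a nearest integer to $y$, with a fixed rule for ties. The output is $u_1=-u_2=nB^{-j}/2$. Thus $\Delta^+=\Delta-nB^{-j}$, and PQ1 and PQ2 hold.

**One step.** Let $z_j:=\mathrm{dist}(B^j\Delta,B\mathbb Z)$. Modulo $B$, the number $y$ differs from $B^j\Delta$ by less than $1/8$. Since $y$ is a multiple of $1/8$, a draw of level $j$ leaves $z_j^+<3/4$.

If $n\ne0$, then
$$z_j-z_j^+\ge|y|-|y-n|-\tfrac14\ge|n|/4.$$
The last inequality uses $|y|\ge3/4$ when $|n|=1$, and $|y-n|\le1/2$ when $|n|\ge2$. In particular, $|n|\le4z_j\le4B^j|\Delta|$, which gives PQ3.

A step at a level $i<j$ leaves $z_j$ unchanged. A step at a level $i>j$ changes it by at most $|n|B^{j-i}$.

**Total movement.** Over any finite horizon, let $V_j$ be the sum of $|n|$ at level $j$, and let $V:=\max_jV_j$. The bounds above give
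$$V_j/4\le z_j^0+V/(B-1)\le32+V/63.$$
Hence $V/63<3$, so finer levels change each $z_j$ by less than $3$ in total. Once level $j$ has been drawn, $z_j<4$ forever.

**Settled levels.** Call level $j$ *settled* once it has been drawn after a draw of level $j+1$. After level $j+1$ has been drawn, $z_j$ always lies within $z_{j+1}/B<1/16$ of an integer. The next draw of level $j$ therefore leaves $z_j<1/16$.

A later step raises $z_j$ by less than $1/4$, because $|n|\le4z_{j+1}<16$ at level $j+1$ and $|n|\le B/2$ at finer levels. So $z_j$ cannot reach the neighborhood of another integer. A settled level thus has $z_j<1/16$ forever.

**Conclusion.** Choose $j_0$ with $B^{j_0}|\Delta^0|\le1$, so that $V_{j_0}\le16$. Until a level below $j_0$ acts, $B^{j_0}|\Delta|\le1+16+3=20$. In that range, any draw of such a level has $|y|<20/64+1/8<3/4$. Hence no such level ever acts, and $B^{j_0}|\Delta|=z_{j_0}$ always.

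If $B^j|\Delta|=z_j<1/16$, then $B^{j+1}|\Delta|<B/2$, and so $B^{j+1}|\Delta|=z_{j+1}$. By induction, $|\Delta|<B^{-K}$ whenever levels $j_0,\dots,K$ are all settled.

These levels are settled at time $t$ if each of $j_0,\dots,K+1$ is drawn in both halves of the first $t$ rounds. For large $K$ and $t$, this fails with probability $O\big(K\exp(-c_1t/(K\ln^2K))\big)$, where $c_1>0$ is an absolute constant. Take $K=\lfloor c_2t/\ln^3t\rfloor$ with $c_2$ small enough that these probabilities are summable in $t$. Borel–Cantelli completes the proof. ∎
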